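\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}

\title{A Note on Optimal Percolating Sets on Hypercubes\\ with Growing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the size of the smallest percolating set for $r$-neighbor bootstrap percolation on the hypercube $Q_d$ whenever $r\le d^{1/3-o(1)}$: it is the Morrison--Noel lower bound, rounded up. For all $r=o(d)$ we show that this value is correct up to a relative error smaller than every power of $r/d$.
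\end{abstract}

\section{Introduction}

In $r$-neighbor bootstrap percolation, a model due to Chalupa, Leath and Reich \cite{CLR}, some vertices of a graph $G$ are infected at the outset, and the infection passes to every vertex that has $r$ infected neighbors. The basic extremal quantity is $m(G,r)$, the least number of initial infections that eventually reach all of $G$.

We consider the hypercube $Q_d$, whose vertices we view as the subsets of a $d$-set. Balogh and Bollob\'as \cite{BB} conjectured that $m(Q_d,r)=\frac{1+o(1)}{r}\binom{d}{r-1}$ for fixed $r$. For the upper bound, Balogh, Bollob\'as and Morris \cite{BBM} infect all $(r-2)$-sets, together with an economical covering of the $(r-1)$-sets by $r$-sets. Morrison and Noel proved the lower bound. To state it, put
\[
w(d,r)=\sum_{j=1}^{r} j\binom{d}{r-j}=\sum_{x\subseteq[d]}\max\{r-|x|,0\}.
\]

\begin{theorem}[Morrison--Noel \cite{MN}]\label{lower}
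If $d\ge r\ge1$, then $m(Q_d,r)\ge w(d,r)/r$.
\end{theorem}

In \cite{MN} the numerator is written as $r2^{r-1}+\sum_{j=1}^{r-1}\binom{d-j-1}{r-j}j2^{j-1}$. The two expressions agree for $r=0$ and for $d=r$, and both satisfy $w(d,r)=w(d-1,r)+w(d-1,r-1)$, so they are equal.

After rounding up, Theorem~\ref{lower} is exact for $r\le3$ \cite{BB,MN}, and Morrison and Noel asked whether it is exact for each $r$ once $d$ is large. B\'erczi and Wagner \cite{BW} came close in the second order term. They infect a Steiner system of $r$-sets, a family of $(r-1)$-sets covering the $(r-2)$-sets twice, and all $(r-3)$-sets. For fixed $r$, and for those $d$ for which the Steiner system exists, this gives
\begin{equation}\label{eq:BW}
m(Q_d,r)\le \frac1r\binom{d}{r-1}+\left(\frac{2}{r-1}+o(1)\right)\binom{d}{r-2}.
\end{equation}
More recently, Noel \cite{Noel} proved that for $r=4$ the lower bound is exact when $6\le d\le15$ or $d\equiv0,4\pmod 6$, and is always within $O(d)$ of the truth.

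In this note we close the gap between \eqref{eq:BW} and Theorem~\ref{lower}, with no divisibility assumption, and we allow $r$ to grow with $d$.

\section{The main results}

For $\F\subseteq V(Q_d)$, let $[\F]$ be the smallest set that contains $\F$ and every vertex with at least $r$ neighbors in $[\F]$. Thus $\F$ \emph{percolates} when $[\F]=V(Q_d)$. We abbreviate $x\cup\{a\}$ to $x+a$ and $x\setminus\{a\}$ to $x-a$.

\subsection{Two theorems}

The first theorem answers the question of Morrison and Noel, already in dimension essentially cubic in $r$.

\begin{theorem}\label{exact}
There is an absolute constant $C$ such that, for all $r\ge1$ and $d\ge Cr^3\log^2(2r)$,
\[
m(Q_d,r)=\left\lceil \frac{w(d,r)}{r}\right\rceil .
\]
\end{theorem}

The second theorem reaches thresholds linear in $d$.

\begin{theorem}\label{approx}
There are absolute constants $c,C'>0$ such that, for all $r\ge1$ and $d\ge C'r$,
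\[
m(Q_d,r)\le\left\lceil\left(1+\exp\left(-\frac{c\sqrt{d/r}}{\log(d/r)}\right)\right)\frac{w(d,r)}{r}\right\rceil .
\]
\end{theorem}

This error is smaller than every power of $r/d$. Hence, for each fixed $k$ and all $r$ with $k<r=o(d)$,
\[
m(Q_d,r)=\frac1r\binom d{r-1}+\frac2r\binom d{r-2}+\dots+\frac{k+o(1)}{r}\binom d{r-k}.
\]
In particular, the right coefficient in \eqref{eq:BW} is $2/r$ throughout this range.

Theorem~\ref{exact} needs some condition on $d$, since $m(Q_5,4)=14$ exceeds the lower bound $13$ \cite{MN,Noel}. We do not know whether $d\ge Cr$ is enough.

\subsection{New constructions using subcubes}

We first deduce Theorem~\ref{approx} from Theorem~\ref{exact}, which is proved in Section~\ref{sec:construction}. The tool is a recursion that $w(d,r)/r$ satisfies with equality. Placing percolating sets in parallel subcubes is an idea of Morrison and Noel \cite[Section 5]{MN}, whose recursion coincides with ours for $r=3$. Noel \cite{Noel} uses placements of the same kind for $r=4$.

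\begin{proposition}\label{recursion}
For $d\ge r\ge1$,
\[
m(Q_d,r)\le\sum_{j=0}^{r-1}\binom{r-1}{j}\,m(Q_{d-r},r-j).
\]
\end{proposition}

\begin{proof}
View $Q_d$ as a family of copies of $Q_{d-r}$ indexed by the vertices of $Q_r$. Let $Z_j$ consist of the even-weight vertices of $Q_r$ with $j$ ones among the first $r-1$ coordinates. Let $X_j$ consist of the odd-weight vertices with $j-1$ ones there. For $0\le j<r$, infect the same minimum $(r-j)$-percolating set $P_j$ in each copy indexed by $Z_j$.

We show by induction on $j$ that the copies indexed by $X_j\cup Z_j$ become fully infected. A vertex of $X_j$ has $j$ neighbors in $Z_{j-1}\cup Z_{j-2}$ and $r-j$ neighbors in $Z_j$. So in its copy every vertex has $j$ infected outside neighbors, and every vertex of $P_j$ has $r$. Thus $P_j$ becomes infected, and then the whole copy does. For $j=r$ the copy is infected at once. A vertex of $Z_j$ has $j$ neighbors in $X_j$, so its copy is then infected from $P_j$.
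\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx}]
Put $\rho=r/d$, which we may take to be small. Let $\tau$ be the largest integer with $24C\tau^2\log^2(2\tau)\le1/\rho$, so that $\tau=\Theta(\sqrt{d/r}/\log(d/r))$. If $r\le\tau$, Theorem~\ref{exact} applies, so suppose $r>\tau$.

Let $\gamma(n,k)=k\,m(Q_n,k)/w(n,k)$. The sets of size less than $k$ percolate, so $\gamma(n,k)\le k$. We must show that $\gamma(d,r)\le1+e^{-\Omega(\tau)}$.

Choose $x\subseteq[d]$ with probability proportional to $\max\{r-|x|,0\}$. Put $\lambda=r-|x|$ and $k(n)=\lambda+|x\cap[n]|=r-|x\setminus[n]|$. Given $x\setminus[n]$, the set $x\cap[n]$ has the same kind of distribution, with parameters $(n,k(n))$. Starting from $n=d$, repeatedly replace $n$ by $n-k(n)$. Stop as soon as $k(n)\le\tau$ or $k(n)\ge12\rho n$. Before stopping we have $k(n)<n/2$, and a step takes $(n,k)$ to $(n-k,k-j)$ with probability $\binom kj w(n-k,k-j)/w(n,k)$. Since $k\binom{k-1}j=(k-j)\binom kj$, Proposition~\ref{recursion} says that a step does not decrease the expectation of $\gamma$. Hence $\gamma(d,r)\le\mathbb E\,\gamma(n^*,k^*)$, where $(n^*,k^*)$ is the final state.

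We have $\mathbb P(\lambda=l)\le l\binom d{r-l}/\binom d{r-1}\le l4^{1-l}$, so $\mathbb P(\lambda\ge l)=O(2^{-l})$. If $k^*=u>\tau$, then $n^*\le n':=\min\{d,\lfloor u/(12\rho)\rfloor\}$. So one of $\lambda$ and $|x\cap[n']|$ is at least $v=\lceil u/2\rceil$. This has probability at most $O(2^{-v})+\binom{n'}v\rho^v=O(2^{-u/2})$. These outcomes contribute $\sum_{u>\tau}O(u2^{-u/2})$ to the expectation.

If $k^*\le\tau$, then the previous state had $n>\tau/(12\rho)$, so $n^*\ge n_1:=\lceil\tau/(24\rho)\rceil\ge C\tau^3\log^2(2\tau)$. Theorem~\ref{exact} gives
\[
\gamma(n^*,k^*)-1\le k^*/w(n^*,k^*)\le k^*2^{1-k^*}\le1 .
\]
Moreover $k^*\ge|x\cap[n_1]|$. Given any value $\lambda\le r/2$, the latter is hypergeometric with mean at least $\tau/48$. By the Chernoff bound and the tail bound for $\lambda$, it is below $\tau/100$ with probability $e^{-\Omega(\tau)}$. Altogether $\mathbb E\,\gamma(n^*,k^*)\le1+e^{-\Omega(\tau)}$.
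\end{proof}

\section{The construction for $d\ge Cr^3\log^2(2r)$}\label{sec:construction}

By Theorem~\ref{lower} and the known cases $r\le3$, it remains to construct a percolating set of size at most $\lceil w(d,r)/r\rceil$ for $r\ge4$. All implied constants are absolute. Put
\[
s=r+\log d,\qquad \varepsilon=\frac{r^2s\log^2d}{d}.
\]
By choosing $C$ large we may assume that $\varepsilon$ is smaller than any given absolute constant.

We start from the suggestion in \cite{BW} of covering the $k$-sets $r-k$ times for every $k$. We do this approximately, using the sum classes of Graham and Sloane \cite{GS}. We then push the errors up one level at a time, in the spirit of iterative absorption \cite{GKLO}, until only a sparse family $\UU$ of $(r-1)$-sets is left uncovered. Next we split $\UU$ into groups of $r$ sets, and join each group by short routes to one new infected vertex. Finally we move some infected $r$-sets up one level, which lets the infection travel along the routes at no cost.

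\subsection{Two forms of the local lemma}

Let $\xi_i$ be finitely many independent random variables with finite ranges. An \emph{option} is an index $i$ together with a possible value of $\xi_i$, and its \emph{weight} is the probability of that value. A \emph{load} is a sum $\sum_i \phi_i(\xi_i)$ whose terms are non-negative integers bounded by an absolute constant.

\begin{lemma}\label{lll}
\begin{enumerate}[(a)]
\item Consider a finite family of events $E$, each determined by the variables in a non-empty index set $I(E)$. If $\sum_{E:\,i\in I(E)}2^{|I(E)|}\mathbb P(E)\le\frac12$ for every $i$, then some outcome avoids all of them.
\item Suppose that some pairs of options with different indices \emph{conflict}, and that the options conflicting with any given one have total weight at most $\frac1{16}$. Consider a family of loads such that each option contributes to at most $L\ge2$ of them. Then there is an outcome without conflicts in which every load of mean $\mu$ is $O(\mu+\log L)$.
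\end{enumerate}
\end{lemma}

\begin{proof}
The Lov\'asz local lemma \cite[Lemma 5.1.1]{AS} gives (a) if there are $x_E\in[0,1)$ with $\mathbb P(E)\le x_E\prod(1-x_{E'})$, the product being over the other events that share a variable with $E$. Take $x_E=2^{|I(E)|}\mathbb P(E)$. The product is then at least $2^{-|I(E)|}$.

For (b) we apply (a). Forbidding the conflicts contributes at most $\frac14$ to each sum. For a load of mean $\mu$, let $n=\lceil4e\mu+\log_2(8L)\rceil$, and forbid every choice of $n+1$ contributing options with distinct indices. This adds at most $\mathbb P(\phi_i(\xi_i)>0)\,2^{n+1}\mu^n/n!\le \mathbb P(\phi_i(\xi_i)>0)/(4L)$ to the sum for $i$. So all loads together add at most $\frac14$.
\end{proof}

\subsection{The lower levels}

A family of $k$-sets is a \emph{packing} if every $(k-1)$-set lies in at most one member. Its \emph{leave} consists of the $(k-1)$-sets that lie in none.

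\begin{proposition}\label{levels}
There are a set of vertices $\F^*$, a packing $\B$ of $r$-sets with leave $\Phi$, and a family $\UU\subseteq\Phi$ such that
\begin{enumerate}[(i)]
\item $r(|\F^*|+|\B|)+|\UU|=w(d,r)$;
\item $[\F^*]$ contains $\Phi\setminus\UU$ and all sets of size at most $r-2$;
\item every $(r-2)$-set lies in $O(r)$ members of $\Phi$;
\item every $(r-3)$-set lies in at least $d$ members of $\UU$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the ground set to be $V=\mathbb Z_{d+2r+1}\setminus\{-r,\dots,r\}$, and let $\sigma(x)$ be the sum of the elements of $x$. Call $x$ a \emph{base set} if $|x|\le r$ and $\sigma(x)\in\{0,\dots,r-|x|\}$, and a \emph{zero set} if moreover $\sigma(x)=0$. No two base sets are adjacent, and the zero sets of each size form a packing.

A $k$-set $x$ with $k<r$ lies in $r-k-f(x)$ base $(k+1)$-sets, where $f(x)$ counts the $i\in\{0,\dots,r-k-1\}$ with $i-\sigma(x)\notin V\setminus x$. Given $i$ and a $(k-1)$-set $t$, at most $(2r+1)+(k-1)+2$ sets $x\supset t$ have this property. Therefore
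\begin{equation}\label{eq:f}
\sum_{x\supset t,\ |x|=k}f(x)\le4r(r-k).
\end{equation}

We shall choose families $\F_k$ of $k$-sets, called \emph{seeds}, and certain non-seeds, called \emph{relays}. The seeds in $\F_k$ that are not base sets form $\EE_k$. The base $(k+1)$-sets containing a member of $\EE_k$ form $\RR_{k+1}$. For a $k$-set $x$ with $k<r$, put $\delta(x)=0$ if $x$ is a seed, and otherwise
\[
\delta(x)=r-k+\mathbf 1[x\text{ is a relay}]-|\{z\in\F_{k+1}:z\supset x\}|.
\]
Call $x$ \emph{deficient} if $\delta(x)>0$.

Start with $\F_0=\{\emptyset\}$ and $\F_1=\emptyset$. At step $k=0,\dots,r-2$ write $\lambda=r-k$. We assume that $\F_0,\dots,\F_{k+1}$ and the relays of size at most $k$ have been chosen, and that
\begin{enumerate}[(I)]
\item $0\le\delta\le\lambda$ on $k$-sets, and $\delta$ sums to at most $Kr\lambda$ over the $k$-sets containing any $(k-1)$-set;
\item every $k$-set lies in $O(r\lambda)$ members of $\RR_{k+2}$.
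\end{enumerate}
Here $K$ is a large absolute constant and $\varepsilon$ is small in terms of $K$. The constants that the step produces will not depend on those in (I) and (II).

\emph{The random choice.} Call a $(k+1)$-set $S$ \emph{regular} if $f(S)=0$ and $S$ lies in no member of $\RR_{k+2}$. Seeds are not regular, and by \eqref{eq:f} and (II) every $k$-set lies in $O(r\lambda)$ irregular sets. For each deficient $k$-set $x$, choose $\delta(x)$ independent uniform pairs $(a,b)\in V^2$. Condition each pair on the following:
\begin{itemize}
\item $z=x+a+b$ has size $k+2$ and is not a base set;
\item all $(k+1)$-subsets of $z$ are regular;
\item neither $x+a$ nor $x+b$ contains a deficient $k$-set other than $x$.
\end{itemize}
These conditions fail with probability $O(Kr^3/d)\le\frac12$, so every option has weight at most $2/d^2$. For any $(k+1)$-set $S$, the options with $z\supset S$ have total weight at most
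\begin{equation}\label{eq:point}
\lambda\cdot\frac4d+\binom{k+1}2Kr\lambda\cdot\frac4{d^2}\le\frac{5\lambda}d .
\end{equation}
The first term covers $x\subset S$, where the third condition allows only one $x$. The second covers $|x\cap S|=k-1$.

Let $\ZZ(z)$ consist of the zero $(k+2)$-sets containing a $(k+1)$-subset of $z$. These are the sets $z-u+c_u$ for $u\in z$, where the elements $c_u=u-\sigma(z)$ are distinct and lie outside $z$. Two options conflict if their families $\ZZ(z)$ meet. By \eqref{eq:point}, the options conflicting with a given one have weight $O(r^3/d)$. We use two kinds of loads.
\begin{itemize}
\item For a $k$-set $t$, count the members of the families $\ZZ(z)$ that contain $t$. An option contributes at most $2$. At most $d$ zero $(k+2)$-sets contain $t$, so the mean is at most $5r\lambda$ by \eqref{eq:point}.
\item For a $(k+1)$-set $t$, count the $z$ for which $z\cup t$ is a base $(k+3)$-set. There are at most $\lambda dr$ such sets $z$, and each has total weight at most $2r^2\lambda/d^2$. So the mean is at most $r\lambda$.
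\end{itemize}
An option contributes to $O(r^3)$ loads. Lemma~\ref{lll}(b) gives a choice without conflicts in which all loads are $O(r\lambda)$. In particular the chosen sets $z$ are distinct and form a packing.

\emph{Completing the step.} Let $\EE_{k+2}$ be this packing, and declare the chosen sets $x+a$ to be relays. To form $\F_{k+2}$, take all base $(k+2)$-sets, delete $\RR_{k+2}$, delete each member of each $\ZZ(z)$ except the one containing $x+a$, and add $\EE_{k+2}$. No two seeds are adjacent.

Each new relay lies in $\lambda$ members of $\F_{k+2}$. Every other $(k+1)$-subset of a chosen $z$ lies in $\lambda-1$. So $\delta$ vanishes on all these sets. On any other non-seed $(k+1)$-set $S$, the value $\delta(S)$ is $f(S)$ plus the number of deleted sets containing $S$, and it lies in $[0,\lambda-1]$. By \eqref{eq:f}, (II) and the first load, these values sum to $O(r\lambda)$ over the sets containing any $k$-set. As $\lambda\le2(\lambda-1)$, this gives (I) for $k+1$ if $K$ is large. The second load gives (II) for $k+1$, because at most one chosen $z$ contains a given $(k+1)$-set, and that $z$ lies in fewer than $\lambda$ base $(k+3)$-sets.

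\emph{The four properties.} After the last step, let $\UU$ consist of the deficient $(r-1)$-sets. Let $\B$ consist of the zero $r$-sets that belong neither to $\RR_r$ nor to any $\ZZ(z)$ with $z\in\EE_r$. Put $\F^*=\bigcup_k\F_k\setminus\B$. Then $\UU\subseteq\Phi$, and (iii) follows from \eqref{eq:f}, (II) and the first load at $\lambda=2$.

Let $g_k$ be the number of relays of size $k<r$, and put $g_r=|\UU|$. Summing $\delta$ over the $k$-sets gives
\[
g_{k+1}=(r-k)\left(\binom dk-|\F_k|\right)+g_k-(k+1)|\F_{k+1}|.
\]
Summing this over $0\le k<r$ gives (i).

For (ii), let $k\le r-2$, and suppose that all sets of size less than $k$ and all non-deficient $k$-sets are infected. A relay of size $k+1$ has $k$ infected neighbors below it and $r-k$ seeds above it, so it becomes infected. A deficient $k$-set then has $k$ infected neighbors below it and $r-k$ seeds and relays above it. After these sets, the non-deficient $(k+1)$-sets become infected. No member of $\B$ contains a relay of size $r-1$ or a member of $\Phi$, so $\B$ is not needed for the sets in (ii).

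Finally, an $(r-1)$-set with sum in $\{-r,\dots,r\}\setminus\{0,1\}$ has $f=1$ and is not a base set. So it lies in $\UU$ unless it lies in $\EE_{r-1}$. A given $(r-3)$-set extends to at least $d/3$ such sets for each of these $2r-1\ge7$ sums, and to at most $d/2$ members of the packing $\EE_{r-1}$. This proves (iv).
\end{proof}

\subsection{Routes for the uncovered sets}

\begin{lemma}\label{groups}
We can partition $\UU$ into $\lceil|\UU|/r\rceil$ groups of size at most $r$, and give each $S\in\UU$ a chain $S=T_0(S)\supset T_1(S)\supset T_2(S)\supset T_3(S)$ with $|T_i(S)|=r-1-i$, such that $T_3$ is constant on each group and, for $i=1,2,3$, the map $T_i$ takes each value $O((d/r)^{i-1})$ times.
\end{lemma}

\begin{proof}
Send a unit of flow from each $S\in\UU$. Divide it equally among the $(r-2)$-subsets of $S$, and then equally among their $(r-3)$-subsets. By (iii) and (iv), each $(r-2)$-set receives $O(1)$, and each $(r-3)$-set receives between $d/r^2\ge r$ and $O(d/r)$. By the integrality theorem for flows with integer lower and upper bounds, there is an integral flow in which each of these amounts is rounded up or down. Its paths define $T_1$ and $T_2$. The same rounding assigns to every $(r-3)$-set $Y$ an $(r-4)$-subset $\psi(Y)$, each value being taken $O(d/r)$ times.

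List the $(r-3)$-sets so that consecutive ones share $r-4$ elements, as in the revolving-door order \cite[Section 7.2.1.3]{Knuth}. Sort $\UU$ by the position of $T_2(S)$, and cut it into intervals of length $r$, the last possibly shorter. On each interval $T_2$ takes one value $Y$ or two consecutive values $Y,Y'$. Let $T_3$ be $\psi(Y)$ or $Y\cap Y'$ accordingly. A given value of $T_3$ arises for $O((d/r)^2)$ sets $S$ in the first way, and for at most $dr\le(d/r)^2$ in the second.
\end{proof}

We call the members of $\B$ \emph{blocks}. An $(r-1)$-set $P\notin\Phi$ lies in a unique block $B(P)=P+y(P)$. We call $y(P)$ the \emph{apex} of $P$. The other $(r-1)$-subsets of $B(P)$ are the \emph{side sets} of $P$, and all of them contain the apex. Since $\B$ is a packing,
\begin{equation}\label{eq:inj}
\text{the map } a\mapsto y(t+a)\text{ is injective for every $(r-2)$-set }t .
\end{equation}

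A \emph{route} is a sequence of $(r-1)$-sets that starts in $\UU$ and in which consecutive sets share $r-2$ elements. Its sets after the first are \emph{stations}. A consecutive pair $(S,S')$ is a \emph{link}, with \emph{hinge} $S\cap S'$. The two \emph{labels} of this link are the element of $S\setminus S'$ and the apex $y(S')$.

\begin{lemma}\label{routes}
We can choose an $r$-set $Z$ for each group, and a route from each member of the group to a subset of $Z$, such that all stations lie in pairwise distinct blocks and
\begin{enumerate}[(R1)]
\item every $(r-2)$-set is the hinge of $O(\log d)$ links;
\item every $(r-2)$-set lies in $O(s)$ stations and in $O(rs)$ blocks of stations;
\item every $r$-set that is not a block contains $O(\log d)$ side sets of stations;
\item for every block $B$ and every $v\in V$, only $O(s)$ links have their hinge inside $B$ and $v$ as a label.
\end{enumerate}
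\end{lemma}

\begin{proof}
We make an independent choice for each group. Let $T$ be its value of $T_3$. Choose independent uniform elements $b_1,\dots,b_4$ of $V$, and one more, $a_S$, for each member $S$. Put $Z=T\cup\{b_1,\dots,b_4\}$. Also choose a uniform injection $S\mapsto u_S$ from the group to the $r$ symbols in $T\cup\{b_1,\dots,b_4\}$.

If $u_S\in T$, call $S$ \emph{ordinary}, and put $\ell=4$ and $Y_i=T_{i-1}(S)-u_S$. Otherwise put $\ell=3$ and $Y_i=T_i(S)$. Let $c_1,\dots,c_\ell$ be the symbols $b_j$ other than $u_S$. The stations of the route from $S$ are
\[
Y_i\cup\{a_S,c_1,\dots,c_{i-1}\}\quad(1\le i\le\ell),\qquad\text{and finally}\quad Y_\ell\cup\{c_1,\dots,c_\ell\}=Z-u_S .
\]

Let $\Omega$ consist of the random elements and the elements of the members of the group, so that $|\Omega|=O(r)$. We condition on three events: the random elements are distinct and lie in no member; no station is in $\Phi$; and the apexes of the stations are distinct and outside $\Omega$. The first two fail with probability $O(r^2/d)$, by (iii). For the third, expose one random element of a station last. By \eqref{eq:inj}, its apex equals any previously determined element with probability at most $1/d$. This deals with the elements of $\Omega$. It also deals with each pair of stations that are not both final, since one of them has a random element that the other lacks. Two final stations cannot share an apex outside $Z$, as $\B$ is a packing. So the total failure probability is $O(r^2/d)$, and conditioning at most doubles probabilities.

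By Lemma~\ref{groups} and (iii), for any set $Y$ the expected number of routes with $Y_i=Y$ is $O((d/r)^{i-1})$. Indeed, an ordinary $S$ needs $T_{i-1}(S)\supset Y$, which holds for $O(r(d/r)^{i-1})$ sets $S$, and it needs one particular value of $u_S$. Each station is some $Y_i$ together with $i$ random elements, and each hinge is some $Y_i$ together with $i-1$. Hence, in expectation,
\begin{equation}\label{eq:spread}
\text{any set occurs $O(r/d)$ times as a station and $O(1)$ times as a hinge.}
\end{equation}

Let two options conflict if they use a common block. By \eqref{eq:spread}, the options conflicting with a given one have weight $O(r^3/d)$. The four quantities in (R1)--(R3) have means $O(1)$, $O(r)$, $O(r^2)$ and $O(r^3/d)$.

For (R4), fix one of the $\binom r2$ possible hinges $t\subset B$, and consider a link $(S,S')$ with this hinge and label $v$. Either $S=t+v$, or $S'$ is determined by \eqref{eq:inj}. If the set determined in this way is a station, the expectation is $O(r/d)$. Otherwise $S=t+v\in\UU$ and $Y_1=t$, which has probability $O(1/r)$. So the mean in (R4) is $O(r)$.

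It remains to check that one group contributes $O(1)$ to each quantity. At most four of its members are not ordinary, and each route has at most five links.
\begin{itemize}
\item If an ordinary route contributes to (R1) or (R2) at $t$, then $t$ lies in a block that meets $T$ in exactly $T-u_S$. So $u_S\in T\setminus t$ and $|T\setminus t|\le3$.
\item The $r$-set in (R3) contains at most one $(r-1)$-subset of each block. If it contains a side set from the group, then it has at most two elements outside $\Omega$. So it contains at most two of the distinct apexes.
\item In (R4), the label $v$ is an apex for at most one link. It is the removed element in at most one first link of an ordinary route, where it equals $u_S$, and in at most one last link, where it equals $a_S$. Every link that is neither first nor last has $a_S$ and $T-u_S$ in its hinge. This forces $a_S\in B\setminus T$ and $|B\setminus T|\le5$.
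\end{itemize}
Thus all these quantities are loads. An option contributes to $d^{O(1)}$ of them, so Lemma~\ref{lll}(b) completes the proof.
\end{proof}

\subsection{Carrying the infection along the routes}

Fix the routes. Let $\DD$ consist of $\Phi$ and all $(r-1)$-subsets of blocks of stations. By (iii) and (R2), every $(r-2)$-set lies in $O(rs)$ members of $\DD$.

Consider a link $\alpha=(S,S')$ with hinge $t$, and write $S=t+p$. For $a\notin S\cup S'$, let $\NN(\alpha,a)$ consist of the $(r-1)$-subsets of $S+a$ and of $S'+a$ that contain $a$. Call $a$ \emph{admissible} if $\NN(\alpha,a)\cap\DD=\emptyset$. All but $O(r^2s)\le d/2$ elements of $V$ are admissible. Choose one uniformly and independently for each link, so that every option $(\alpha,a)$ has weight at most $2/d$.

The \emph{midpoint} $M=t+a$ belongs to $\NN(\alpha,a)$, so it lies in a block that contains no station. The option makes two \emph{moves},
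\[
(P,q)=(M,p)\qquad\text{and}\qquad(P,q)=(S',a).
\]
The move $(P,q)$ replaces the block $B(P)$ by $B(P)+q$. For a side set $X$ of $P$, we call $X+q$ the \emph{gate} of $X$. The distinct blocks $B(M)$ and $B(S')$ meet in exactly $t$, and neither contains $S$. It follows that $q\notin B(P)$, that both labels of $\alpha$ lie outside $B(M)$, and that the apex of either move lies outside the new vertex of the other. In particular,
\begin{equation}\label{eq:internal}
\text{the gate of a side set contains no other side set of the same option.}
\end{equation}

Two options $(\alpha,a)$ and $(\alpha',a')$ of different links, with midpoints $M$ and $M'$, \emph{conflict} if $B(M')$ contains a member of $\NN(\alpha,a)$ or $B(M)$ contains a member of $\NN(\alpha',a')$.

\begin{lemma}\label{acyclic}
There is a choice without conflicts in which the side sets of all moves can be ordered so that the gate of each contains no later one.
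\end{lemma}

\begin{proof}
By (R1), for every block $B$,
\begin{equation}\label{eq:block}
\text{the options with $B(M)=B$ have total weight }O(r^2\log d/d).
\end{equation}
By (iii) and (R2), a given $(r-1)$-set belongs to $\NN(\alpha,a)$ for $O(rs)$ options. So the options conflicting with a given one have weight $O(r^3\log d/d+r^2s/d)=O(\varepsilon)$.

\emph{Walks.} A \emph{flag} $F$ is an option together with a side set $X$ of one of its moves. Its weight $\operatorname{wt}(F)$ is that of the option. Write $F\to F'$ if the side set $X'$ of $F'$ lies in the gate of $X$ and $X'\ne X$. Let $h(F)$ count the side sets of stations, other than $X$, in this gate. By (R3), $h(F)=O(\log d)$.

If $X'$ is a side set of a station, then the flags with side set $X'$ all belong to one link and have total weight $1$. By (R2), the weighted average of $h$ over them is $O(r^2s/d)$. For any other $X'$ we use \eqref{eq:block}. A gate has only $r$ subsets $X'$, so
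\[
\sum_{F':\,F\to F'}\operatorname{wt}(F')\left(h(F')+\tfrac1{10}\right)\le h(F)\left(\tfrac1{10}+O(\varepsilon)\right)+O(\varepsilon)\le\tfrac18\left(h(F)+\tfrac1{10}\right).
\]
Give a walk $F_0\to\dots\to F_n$ the weight $\prod_{i=1}^n\operatorname{wt}(F_i)$. Iterating the inequality shows that
\begin{equation}\label{eq:walk}
\text{the walks of length $n$ from a given flag have total weight }O(8^{-n}\log d).
\end{equation}

\emph{Two estimates for a last step.} Say that an option \emph{reaches} an $r$-set $B_0$ if, for one of its moves $(P,q)$, some $(r-1)$-subset of $B_0$ lies in $B(P)+q$ and contains both $q$ and $y(P)$. Fix a flag $F$ with gate $g$.
\begin{enumerate}[(A)]
\item The flags $F'$ with $F\to F'$ whose option reaches a given $B_0$ have total weight $O(rs/d)$.
\item If $Y\not\subset g$ is an $(r-1)$-set, the flags $F'$ with $F\to F'$ whose gate contains $Y$ have total weight $O(s/d)$.
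\end{enumerate}

For (A), fix one of the at most $r$ possible side sets $X'\subset g$. Let $(\alpha,a)$ be the option of $F'$ and $t$ its hinge. The set $B_0\setminus t$ has at most four elements. It contains $a$ or $y(t+a)$, and it contains a label of $\alpha$. If $X'$ is a side set of a station, then $\alpha$ is determined, and \eqref{eq:inj} leaves at most eight values of $a$. Otherwise $X'$ determines $B(M)$, and $\alpha$ has a label among the at most four elements of $B_0\setminus B(M)$. By (R4) this leaves $O(s)$ links, each with at most two values of $a$.

For (B), we need $|X'\cap Y|=r-2$. This leaves at most two sets $X'\subset g$, and the element $q$ of the move must be the element of $Y\setminus g$. If $X'$ is a side set of a station, this determines the flag. Otherwise $q$ is a label, and (R4) leaves $O(s)$ flags.

\emph{Bad walks.} Call a walk $F_0\to\dots\to F_n$ with $n\ge2$ \emph{bad} if
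\begin{itemize}
\item $F_0$ and $F_n$ have the same option;
\item the options of $F_1,\dots,F_n$ belong to distinct links and do not conflict;
\item $F_{i-2}\not\to F_i$ for $2\le i\le n$.
\end{itemize}
Its weight is the probability that all its $n$ options are chosen. Write $X_i$ for the side set of $F_i$.

In a bad walk, the option $(\alpha,a)$ of $F_{i-1}$ reaches $B(X_i)$. Indeed, if $(P,q)$ is the move of $F_{i-1}$, then $q\in X_i$. If $y(P)\notin X_i$, then $X_i\subset P+q$, so $X_i$ is one of the two sets of $\alpha$ or belongs to $\NN(\alpha,a)$. The first is impossible, since a side set is neither a station nor a member of $\UU$. The second is excluded by admissibility and the absence of conflicts.

Fix a link $\alpha$, a length $n$ and a position $1\le i\le n$. We bound the total weight of the bad walks in which $F_i$ belongs to $\alpha$. The flags of $\alpha$ have total weight at most $2r$.
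\begin{itemize}
\item If $i=n$, choose $F_0$ and make $n-2$ steps. Then choose $F_{n-1}$ by (A), applied to the two blocks of the option of $F_0$. At most two choices of $F_n$ remain.
\item If $i=1$, choose $F_1$ and make $n-2$ steps. Then choose $F_n$ by (A), applied to $B(X_1)$. At most four gates of its option contain $X_1$, so at most four choices of $F_0$ remain.
\item If $1<i<n$, choose $F_i$ and make $n-i$ steps. Choose $F_0$ in at most $2r$ ways and make $i-2$ steps. The sets $X_{i-2}$ and $X_i$ lie in different blocks and $F_{i-2}\not\to F_i$, so we may choose $F_{i-1}$ by (B) with $Y=X_i$.
\end{itemize}
By \eqref{eq:walk}, the total weight is $O(8^{-n}r^2s\log^2d/d)=O(8^{-n}\varepsilon)$ in each case. Since $\sum_n n2^n8^{-n}$ converges, Lemma~\ref{lll}(a) gives a choice with no conflict and no bad walk.

Suppose that the chosen flags contain a directed cycle. Among them take a shortest walk of positive length whose ends belong to the same link. By \eqref{eq:internal} its length is at least $2$, and by minimality it is bad, a contradiction. So the relation $\to$ is acyclic on the chosen flags, and the required order exists.
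\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Make the moves given by Lemma~\ref{acyclic}. As there are no conflicts, they replace distinct blocks. Moreover, for a chosen option $(\alpha,a)$, each member of $\NN(\alpha,a)$ other than the midpoint $M$ lies in a block that is not replaced. Indeed, it is not in $\DD$, it is not in the block of another midpoint, and it does not contain $y(M)$.

Let $\F$ consist of $\F^*$, the family $\B$ after the moves, and the sets $Z$. By Proposition~\ref{levels}(i),
\[
|\F|\le|\F^*|+|\B|+\lceil|\UU|/r\rceil=\lceil w(d,r)/r\rceil .
\]

By (ii), $[\F]$ contains $\Phi\setminus\UU$ and all sets of size at most $r-2$. So an $(r-1)$-set becomes infected as soon as some $r$-set containing it is infected. This covers the subsets of the unreplaced blocks and the final stations. It also gives the following rule. Suppose that $g$ is an $r$-subset of a new vertex $B(P)+q$, and that all but one of the $(r-1)$-subsets of $g$ are infected. Then $g$ has $r$ infected neighbors, so $g$ and then its remaining $(r-1)$-subset become infected.

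Now follow each route backwards. Let $(S,S')$ be a link with $S'$ infected. The rule applied to $S'+a\subset B(S')+a$ infects $M$. Applied to $S+a\subset B(M)+p$, it then infects $S$. Thus all stations, all midpoints and all members of $\UU$ become infected.

The remaining $(r-1)$-sets are the side sets of the moves. We infect them in the order of Lemma~\ref{acyclic}, applying the rule to their gates. Once all $(r-1)$-sets are infected, the larger sets follow level by level. Hence $\F$ percolates.
\end{proof}

\end{document}
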